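# A SINGLE SPARSE PRECONDITIONER GIVES A JACOBI-TYPE METHOD ANY PRESCRIBED RATE FOR M-MATRICES, AND LOCALLY FOR M-TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Najafi-Kalyani and Beik [J. Mahani Math. Res. Cent. 10 (2021) 21–31] accelerated a Jacobi-type method by an explicit preconditioner with about $3n$ nonzero entries. We ask how much any explicit sparse preconditioner can achieve. For every nonsingular $n\times n$ M-matrix $A$ and every $\varepsilon\in(0,1)$, we show that there is one matrix $P$ with at most $n\varepsilon^{-6}(\log n)^{O(1)}$ nonzero entries such that two steps of $x\leftarrow x+P(b-Ax)$ reduce the error by the factor $\varepsilon$. The error is measured in the energy norm if $A$ is symmetric, and in a norm built from Schur complements otherwise. For multi-linear systems with a strong $\mathcal M$-tensor and $b>0$, this gives any prescribed local convergence factor, with $P$ depending on $b$. For energy-norm guarantees uniform in $A$, order $n\log n$ entries are necessary, and order $n^2$ are necessary if one step must suffice or $P$ must be symmetric. The results concern existence, and no bound on the set-up cost is claimed.

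*Keywords:* Jacobi-type method, sparse preconditioner, M-matrix, strong $\mathcal M$-tensor, multi-linear system.

*2020 MSC:* 65F08, 65F10, 65H10, 15A69.

## 1. Introduction

Let $\mathscr A$ be a strong $\mathcal M$-tensor of order $m\ge2$ and dimension $n\ge 2$. For $b>0$, the multi-linear system
$$\mathscr Ax^{m-1}=b,\qquad (\mathscr Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\tag{1}$$
has a unique positive solution [10]. For $m=2$, it is a linear system with a nonsingular M-matrix. Multiplying (1) by a matrix $P$ and splitting off the unit tensor gives the Jacobi-type method
$$x_k^{[m-1]}=x_{k-1}^{[m-1]}+P\,(b-\mathscr Ax_{k-1}^{m-1}),\qquad k=1,2,\dots,\tag{2}$$
where $x^{[m-1]}$ is the entrywise power.

Many sparse matrices $P$ have been proposed for this and related splittings, for matrices [12, 19] and for tensors [2, 13, 17, 20, 25]. The typical theorem says that one choice is no worse than another. It leaves open whether a sparse $P$ can remove the dependence of the rate on the size and conditioning of the system.

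We show that it can. For every nonsingular M-matrix $A$, a matrix $P$ with nearly linearly many entries makes $(I-PA)^2$ small in a norm determined by $A$ (Theorem 3.4 and Corollary 3.5). For tensors, a $P$ that depends on $b$ gives any prescribed rate in an explicit neighborhood of the solution (Theorem 3.6). Theorems 3.7–3.9 give worst-case lower bounds, one of which excludes nonnegative preconditioners with weak regular Jacobi-type splittings.

The rest of this section collects notation and tools. Section 2 reviews earlier work and describes the preconditioner. Section 3 contains the convergence and comparison theorems, Section 4 gives two exact examples, and Section 5 concludes.

We write $a\lesssim b$ if $a\le C(\log_2 n)^cb$ for absolute constants $C,c$. The number of nonzero entries is $\operatorname{nnz}(\cdot)$, the all-ones vector is $\mathbf 1$, and $[n]=\{1,\dots,n\}$. The order $\le$ is entrywise, and $\preceq$ is the semidefinite order. The Euclidean and spectral norms are denoted by $\|\cdot\|$. For positive definite $H$, put
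$$\|f\|_H=\|H^{1/2}f\|,\qquad \|G\|_H=\|H^{1/2}GH^{-1/2}\|.$$
Finally, $\|X\|_+$ is the spectral norm of the entrywise absolute value $|X|$. It is submultiplicative, it dominates $\|X\|$, and it does not increase on passing to a submatrix.

**Definition 1.1.** A matrix or tensor with nonpositive off-diagonal entries is a *Z-matrix* or *$\mathcal Z$-tensor*. A $\mathcal Z$-tensor is a *strong $\mathcal M$-tensor* if $\mathscr Ax^{m-1}>0$ for some $x>0$ [9]. For a matrix $E$, the tensor $E\mathscr I_m$ acts by $x\mapsto Ex^{[m-1]}$. A splitting $E\mathscr I_m-\mathscr F$ is *weak regular* if $E^{-1}\ge0$ and the *iteration tensor* $E^{-1}\mathscr F$ is nonnegative.

**Definition 1.2.** A nonsingular Z-matrix $A$ is *dominant* if $A\mathbf 1\ge0$ and $A^T\mathbf 1\ge0$. We regard vectors as functions on $V=\{0\}\cup[n]$ that vanish at $0$. A *gradient* is a matrix $\nabla$ each of whose rows acts as $f\mapsto\sqrt w\,(f(x)-f(y))$, for some $w\ge0$ and $x,y\in V$.

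Dominant matrices are nonsingular M-matrices, so their inverses are nonnegative [4]. Their principal submatrices, Schur complements and symmetric parts are again dominant. A symmetric Z-matrix $L$ with $L\mathbf 1\ge0$ equals $\nabla^T\nabla$ for the gradient with *edge weights* $w_{xy}=-L_{xy}$ $(x\ne y)$ and $w_{x0}=(L\mathbf 1)_x$.

The first lemma is a classical paving argument; see [5].

**Lemma 1.3.** *Let $E\ge0$ be a symmetric $k\times k$ matrix with zero diagonal, let $u>0$, and let $t\ge1$ be an integer. There is a set $F$ with $|F|\ge k/t$ and $E_{FF}u_F\le (Eu)_F/t$. In particular, some $F$ with $|F|\ge k/t$ has $\|E_{FF}\|\le2\|E\|/t$.*

*Proof.* Choose a $t$-coloring that minimizes the sum of $u_iE_{ij}u_j$ over pairs of equal color. Each index has at most a fraction $1/t$ of its weight in its own class, since otherwise recoloring it would lower the sum. Let $F$ be the largest class. For the last claim, with $E\neq0$, take $u=(2\|E\|I-E)^{-1}\mathbf 1$. Then $u>0$ and $Eu\le2\|E\|u$. ∎

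The passage from random partitions to partitions of unity in the next lemma is as in [14].

**Lemma 1.4.** *For every pseudometric $\tau$ on $V$, there are functions $\theta_\alpha\ge0$ on $V$ with $\sum_\alpha\theta_\alpha=1$ such that each support has diameter at most $1$, each point lies in $\lesssim1$ supports, and $|\theta_\alpha(x)-\theta_\alpha(y)|\lesssim\tau(x,y)$.*

*Proof.* Identify points at distance zero. By [18, Lemma 3.1], there is a random partition into sets of diameter at most $1$ such that any given ball of radius $r\le1/8$ lies in one part with probability at least $|V|^{-16r}$. Take $r=1/(16\log_2|V|)$. By a union bound, there are $k=O(\log n)$ partitions such that every ball of radius $r$ lies in a part of one of them.

For each part $B$, form the function $\min\{1,\tau(x,V\setminus B)/r\}$, read as $1$ if $B=V$. The sum of these functions takes values in $[1,k]$ and is $(2k/r)$-Lipschitz. Divide each function by this sum. ∎

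The next lemma uses entrywise sampling, as in [1].

**Lemma 1.5.** *Let $X$ be a $\nu\times\nu$ matrix with $\nu\lesssim n$ and $\|X\|_+\lesssim1$, and let $0<\delta<1$. There are $X_1,X_2$ with*
$$\|X-X_1-X_2\|\le\delta,\qquad \|X_1\|_+,\ \|X_2\|_+\lesssim1,$$
*such that each row of $X_1$ and each column of $X_2$ has $\lesssim\delta^{-2}$ nonzero entries.*

*Proof.* Put $\beta=1+\|X\|_+$. Applying the resolvent at $\beta$ of $\begin{bmatrix}0&|X|\\|X|^T&0\end{bmatrix}$ to $\mathbf 1$ gives $u,v>0$ with $|X|v\le\beta u$ and $|X|^Tu\le\beta v$.

Let $X'$ retain the entries of $X$ with $v_j\ge u_i$, and put $\lambda=C\beta\delta^{-2}\ln(2\nu)$. Form $X_1$ by keeping each nonzero entry of $X'$ independently with probability
$$p_{ij}=\min\{1,\lambda|X_{ij}|v_j/u_i\}$$
and dividing it by $p_{ij}$. Whenever $p_{ij}<1$,
$$\frac{|X_{ij}|}{p_{ij}}\le\frac1\lambda,\qquad \frac{X_{ij}^2}{p_{ij}}=\frac{|X_{ij}|u_i}{\lambda v_j}\le\frac{|X_{ij}|v_j}{\lambda u_i}.$$
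Thus the variances in each row and each column sum to at most $\beta/\lambda$. The matrix Bernstein inequality [23, Theorem 1.6] gives
$$\Pr(\|X_1-X'\|\ge s)\le2\nu\exp\Big(-\frac{\lambda s^2}{2\beta+2s/3}\Big),$$
and the same bound holds for $|X_1|-|X'|$. By Chernoff's bound, a given row keeps more than $2\lambda\beta$ entries with probability at most $e^{-\lambda\beta/3}$.

For $s=\delta/2$ and large $C$, some outcome avoids all these events. Treat the transpose of $X-X'$ in the same way to obtain $X_2$. ∎

**Lemma 1.6.** *Let $\nabla$ be a gradient, let $\Psi$ have columns $\psi_\alpha$, and let $\pi_\alpha>0$. Suppose that $\|\nabla\psi_\alpha\|^2\lesssim\pi_\alpha$ for all $\alpha$, and that $\sum_{\alpha:\psi_\alpha(x)\ne0}\pi_\alpha\lesssim1$ for all $x$. Then $\|\nabla\Psi\|_+\lesssim1$.*

*Proof.* A row $e$ of $\nabla$ involves at most two points. By the Cauchy–Schwarz inequality,
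$$\Big(\sum_\alpha|(\nabla\psi_\alpha)_e|\,c_\alpha\Big)^2\lesssim\sum_\alpha(\nabla\psi_\alpha)_e^2\,c_\alpha^2/\pi_\alpha .$$
Now sum over $e$. ∎

## 2. Proposed preconditioner

Zhang, Liu and Chen [25] add to the identity a first column formed from entries of $\mathscr A$. Method (2) is their second Jacobi-type splitting. Their third also divides each equation by the diagonal entry of $P\mathscr A$. Najafi-Kalyani and Beik [20] use the third splitting and add a subdiagonal to $P$. Their theory covers parameters in $[0,1]$, where $P\ge0$ and the splitting is regular. Their experiments, however, do best with parameters outside that range. This suggests keeping the sparsity of $P$ while dropping all restrictions on the sizes and signs of its entries.

Classical sparse approximate inverses [11] aim to make $I-PA$ small, and they rely on decay in $A^{-1}$. Wavelet bases [6] and two-level forms [7] were introduced for problems without such decay. The general guarantees known to us use a chain of polylogarithmically many sparse matrices [21], or sparse triangular factors [8, 15]. We know of none for one sparse matrix in a stationary iteration. Theorem 3.8 shows that such a matrix cannot in general make $I-PA$ small in the energy norm.

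We therefore aim to make $I-PA$ nearly nilpotent. The preconditioner will be
$$P=Q-(Y+WT_1)(Z-WT_2)^T.\tag{3}$$
Here $Q$ approximates $A^{-1}$ and equals a sparse matrix plus a possibly dense product $YZ^T$, where $Y$ and $Z$ are sparse and have few columns. This product cancels in (3). The columns of $W$ are scaled coordinate vectors, so the cross terms occupy a few long columns and rows, as in the first-column preconditioner. We choose $T_1,T_2$ so that
$$(Z-WT_2)^TA(Y+WT_1)\approx0.$$
Then the error caused by the cancellation in one step is removed in the next. A related idea, acceleration of a diffusion by a generally dense skew-symmetric perturbation, appears in [16].

We next define the norm. Elimination of strongly dominant blocks is taken from [8, 15], and the use of symmetrized Schur complements as a norm is taken from [8].

Let $A$ be dominant, with diagonal part $D$. Set $C_1=[n]$ and $S_1=A$. Given a dominant matrix $S_j$ indexed by $C_j\neq\emptyset$, apply Lemma 1.3 with $u=\mathbf 1$ and $t=4$ to the off-diagonal part of $-(S_j+S_j^T)$. This gives $F_j\subseteq C_j$ with $|F_j|\ge|C_j|/4$ and
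$$\sum_{y\in F_j\setminus\{a\}}\big(|(S_j)_{ay}|+|(S_j)_{ya}|\big)\le d_a/2,\qquad d_a:=(S_j)_{aa},\quad a\in F_j.\tag{4}$$
Let $S_{j+1}$ be the Schur complement of $S_j$ onto $C_{j+1}=C_j\setminus F_j$. The process ends with $C_{\ell+1}=\emptyset$, where $\ell=O(\log n)$. Pad each $S_j$ with zeros to size $n\times n$, and define
$$H=\sum_{j=1}^\ell\tfrac12(S_j+S_j^T).\tag{5}$$
The matrix $H$ is symmetric and dominant. Diagonal entries do not increase during elimination, and $S_j\preceq A$ if $A$ is symmetric. Hence
$$\tfrac12(A+A^T)\preceq H\preceq2\ell D,\qquad\text{and}\qquad A\preceq H\preceq\ell A\ \text{ if }A=A^T.\tag{6}$$

For $a\in C_j$, let $\varphi^j_a$ agree with the unit vector $e_a$ on $C_j$ and satisfy $A\varphi_a^j=0$ outside $C_j$. Nonnegativity of the inverses of principal submatrices, together with $A\mathbf 1\ge0$ and the definition of the Schur complement, gives
$$\varphi^j_a\ge0,\qquad\sum_{a\in C_j}\varphi_a^j\le\mathbf 1,\qquad S_i\varphi_a^j=S_je_a\quad(i\le j).\tag{7}$$
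Let $\Phi$ have the columns $\varphi^j_a/\sqrt{d_a}$ for $a\in F_j$ and $1\le j\le\ell$. Define $\Phi'$ likewise from $A^T$, with the same sets $F_j$. Put $D_j=\operatorname{diag}(d_a)_{a\in F_j}$ and
$$\Gamma_j=D_j^{1/2}\big((S_j)_{F_jF_j}\big)^{-1}D_j^{1/2},\qquad\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_\ell).$$
By (4) and the Schur test, $\Gamma\ge0$ and $\|\Gamma\|\le2$.

**Lemma 2.1.** *We have $A^{-1}=\Phi\Gamma\Phi'^T$. Moreover, there are a gradient $\nabla_H$ and a matrix $\Xi$ such that*
$$H=\nabla_H^T\nabla_H,\qquad A=\nabla_H^T\,\Xi\,\nabla_H,\qquad\|\Xi\|_+\le4.$$
*In particular, $\|H^{-1/2}AH^{-1/2}\|\le4$.*

*Proof.* By (7), $A\varphi_a^j$ is supported on $C_j$, where the columns of $\Phi'$ from earlier levels vanish. The same holds with $A$ and $A^T$ interchanged. So $\Phi'^TA\Phi$ is block diagonal, and (7) identifies it as $\Gamma^{-1}$. This proves the first claim.

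Fix $j$. Put $s_{xy}=-(S_j)_{xy}$ for $x\ne y$, $s_{x0}=(S_j\mathbf 1)_x$ and $s_{0x}=(S_j^T\mathbf 1)_x$. The symmetric part of $S_j$ has a gradient $\nabla_j$ with weights $w_{xy}=(s_{xy}+s_{yx})/2$, where edges of weight zero are omitted. For $a\in F_j$,
$$(S_jf)(a)=\sum_{y\ne a}s_{ay}(f(a)-f(y)),\qquad \sum_{y\ne a}s_{ay}=d_a.$$
Thus $D_j^{-1/2}(S_j)_{F_j,[n]}=E_j\nabla_j$, where $E_j$ has the entries $\pm s_{ay}/\sqrt{d_aw_{ay}}$. For a vector $z$ indexed by the edges, Cauchy–Schwarz gives
$$\big\||E_j|z\big\|^2\le\sum_{a,y}s_{ay}z_{ay}^2/w_{ay}\le2\|z\|^2.$$
Define $E_j'$ in the same way from $S_j^T$. The Schur complement formula reads $S_j-S_{j+1}=\nabla_j^TE_j'^T\Gamma_jE_j\nabla_j$, with $S_{\ell+1}=0$. Sum over $j$, stack the $\nabla_j$ into $\nabla_H$, and let $\Xi$ have the diagonal blocks $E_j'^T\Gamma_jE_j$. ∎

## 3. Convergence and comparison analyses

We first bound $\Phi$ and $\Phi'$. The argument adapts the level-set estimate of Schild, Rao and Srivastava [22] to nonsymmetric matrices.

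**Lemma 3.1.** *If $\nabla$ is a gradient with $\|\nabla f\|\lesssim\|f\|_H$ for all $f$, then $\|\nabla\Phi\|_+\lesssim1$ and $\|\nabla\Phi'\|_+\lesssim1$.*

*Proof.* By symmetry, it suffices to treat $\Phi$. Let $r=\lceil\log_2n\rceil$, and define on $[0,1]$
$$g_k(s)=\min\{s,2^{1-k}\}-\min\{s,2^{-k}\}\quad(1\le k\le r),\qquad g_{r+1}(s)=\min\{s,2^{-r}\}.$$
These functions sum to $s$. Hence $\Phi=\sum_k\Phi_k$, where $\Phi_k$ has the columns $g_k(\varphi^j_a)/\sqrt{d_a}$.

Fix $a\in F_j$ and write $\varphi=\varphi_a^j$. Both $g_k(s)$ and $s-g_k(s)$ are nondecreasing and vanish at $0$. So $g_k(\varphi)$ and $\varphi-g_k(\varphi)$ are nonnegative combinations of indicators of superlevel sets of $\varphi$. For two such sets $B,B'$, we have $\mathbf 1_B^TS_i\mathbf 1_{B'}\ge0$. This follows from the row sums of $S_i$ if $B\subseteq B'$, and from its column sums if $B'\subseteq B$. Therefore, for $i\le j$,
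$$g_k(\varphi)^TS_i\,g_k(\varphi)\le g_k(\varphi)^TS_i\varphi=g_k(\varphi)^TS_je_a=g_k(1)\,d_a .$$
For $i>j$ the left side is zero, because $\varphi$ vanishes on $C_i$. Thus every column of $\Phi_k$ has squared $H$-norm at most $\ell g_k(1)$.

For $k\le r$, the value $g_k(\varphi(x))$ is nonzero only if $\varphi(x)>g_k(1)$. By (7), each row of $\Phi_k$ then has at most $\ell/g_k(1)$ nonzero entries. This bound also holds for $k=r+1$, since $n\le2^r$. Lemma 1.6 with $\pi_\alpha=g_k(1)$ gives $\|\nabla\Phi_k\|_+\lesssim1$. Sum over $k$. ∎

In the next two lemmas, $H$ is any symmetric dominant matrix, with edge weights $w_{xy}$. The symbols $C_j,F_j,S_j,d_a,\varphi_a^j,\ell$ refer there to the elimination applied to $H$ itself.

For $1\le j\le\ell+1$ and $x\in V$, let $p_x^j$ be the probability vector on $V$ with mass $\varphi_a^j(x)$ at each $a\in C_j$ and its remaining mass at $0$. It is the point mass at $x$ if $x\in C_j\cup\{0\}$. For all other $x$,
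$$\sum_{y\in V}w_{xy}(p_x^j-p_y^j)=0.\tag{8}$$
Define
$$\tau_j(x,y)=\|p_x^j-p_y^j\|_1,\qquad\mu_j(x)=\sum_{y\in V}w_{xy}\tau_j(x,y)^2\quad(x\in[n]).$$
Uniqueness of the solution of (8) with prescribed values on $C_j\cup\{0\}$ gives $p_x^{j+1}=\sum_ap_x^j(a)p_a^{j+1}$. Consequently, $\tau_{j+1}\le\tau_j$ and $\mu_{j+1}\le\mu_j$. For a vector $f$, put
$$v_j(x)=\sum_{a\in V}p_x^j(a)\,(f(x)-f(a))^2 .$$
We control $\mu_j$ by an entropy, in the spirit of [3].

**Lemma 3.2.** *For $1\le j\le\ell$ and every $f$, we have $\sum_{x\in[n]}\mu_j(x)v_{j+1}(x)\lesssim\|f\|_H^2$.*

*Proof.* Let $\Omega=[n]\setminus C_{j+1}$ and $\lambda=1+\ln(n+1)$. We first show that
$$H_{\Omega\Omega}^{-1}\,(\mu_j)_\Omega\le32\lambda\mathbf 1.\tag{9}$$
On probability vectors, define
$$\Theta(p)=c-\sum_{a\in V}\Big(p(a)+\frac1{n+1}\Big)\ln\Big(p(a)+\frac1{n+1}\Big),$$
with $c$ chosen so that $\Theta$ vanishes at point masses. This function is concave and $\lambda$-Lipschitz for $\|\cdot\|_1$, so $0\le\Theta\le2\lambda$. By Cauchy–Schwarz, its second derivative in a direction $z$ is at most $-\|z\|_1^2/2$.

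Put $h(x)=\Theta(p^j_x)$, which vanishes on $C_j\cup\{0\}$. Taylor's formula and (8) give $Hh\ge\mu_j/4$ outside $C_j$. For $a\in F_j$,
$$\sum_yw_{ay}\tau_j(a,y)=2\sum_yw_{ay}(1-\varphi^j_a(y))=2d_a .$$
Hence $\mu_j(a)\le4d_a$ and $(Hh)(a)\ge-2\lambda d_a$.

Let $\varphi=\sum_{a\in F_j}\varphi_a^j$. By (4) and (7), $H\varphi$ vanishes outside $C_j$ and is at least $d_a/2$ at each $a\in F_j$. Thus $u=4h+(16\lambda+8)\varphi$ satisfies $Hu\ge\mu_j$ on $\Omega$. It vanishes outside $\Omega$ and is at most $32\lambda$. Since $H_{\Omega\Omega}^{-1}\ge0$, this proves (9).

Now let $g(x)$ and $s(x)$ be the mean and variance of $f$ under $p_x^{j+1}$. Then $v_{j+1}=(f-g)^2+s$, and both $f-g$ and $s$ vanish outside $\Omega$. Since $Hg=0$ on $\Omega$, we have $\|f\|_H^2=\|g\|_H^2+\|f-g\|_H^2$.

By (9), the nonnegative matrix $H_{\Omega\Omega}^{-1}\operatorname{diag}((\mu_j)_\Omega)$ has spectral radius at most $32\lambda$. Therefore
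$$\sum_x\mu_j(x)(f(x)-g(x))^2\le32\lambda\|f-g\|_H^2 .$$
For $x\in\Omega$, equation (8) at level $j+1$ gives $(Hs)(x)=\sum_yw_{xy}(g(x)-g(y))^2$. Using (9) again,
$$\sum_x\mu_j(x)s(x)=\big(H_{\Omega\Omega}^{-1}(\mu_j)_\Omega\big)^T(Hs)_\Omega\le64\lambda\|g\|_H^2 .$$
Adding the two bounds completes the proof. ∎

**Lemma 3.3.** *For every symmetric dominant $H$, there is a factorization $I=\Psi J\nabla$ in which*

- *$\Psi$ has $\lesssim1$ nonzero entries in each row, and its columns have unit $H$-norm;*
- *$J\ge0$ and $\|J\|\le1$;*
- *$\nabla$ is a gradient with $\|\nabla f\|\lesssim\|f\|_H$ for all $f$.*

*Proof.* Let $(\theta_\alpha)_{\alpha\in\mathcal B_j}$ be a partition of unity for $\tau_j$ as in Lemma 1.4, with nonempty supports $B_\alpha$. For $j=1$ take the indicators of points, and for $j=\ell+1$ take the constant $1$. Put $\mu_0=\mu_1$.

For each $\alpha\in\mathcal B_j$, independently choose a random point $\xi_\alpha\in B_\alpha$. If $0\in B_\alpha$, take $\xi_\alpha=0$. Otherwise use probabilities proportional to $\mu_{j-1}$, or any distribution if $\mu_{j-1}$ vanishes on $B_\alpha$. We claim that
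$$\sum_{\alpha\in\mathcal B_j}\ \sum_{x\in B_\alpha\setminus\{0\}}\mu_{j-1}(x)\,\mathbb E\,(f(x)-f(\xi_\alpha))^2\lesssim\|f\|_H^2 .\tag{10}$$

For $j=1$ the left side is zero. For $j\ge2$ and $x,y\in B_\alpha$, the bound $\tau_j(x,y)\le1$ means that $\sum_a\min\{p^j_x(a),p^j_y(a)\}\ge1/2$. Hence
$$(f(x)-f(y))^2\le4v_j(x)+4v_j(y).$$
By the choice of $\xi_\alpha$, and since $v_j(0)=0$, the inner sum in (10) is at most $8\sum_{x\in B_\alpha\setminus\{0\}}\mu_{j-1}(x)v_j(x)$. Lemma 3.2 and the bound on overlaps now give (10).

The function $\sum_{\alpha\in\mathcal B_j}\theta_\alpha\,\mathbb Ef(\xi_\alpha)$ equals $f$ for $j=1$ and equals $0$ for $j=\ell+1$. Telescoping gives
$$f=\sum_{j=1}^\ell\ \sum_{\alpha\in\mathcal B_j,\ \beta\in\mathcal B_{j+1}}\theta_\alpha\theta_\beta\ \mathbb E\,[f(\xi_\alpha)-f(\xi_\beta)].\tag{11}$$
Discard the pairs with $\theta_\alpha\theta_\beta\equiv0$. Also discard those with $0\in B_\alpha\cap B_\beta$, whose coefficients vanish. For each remaining pair, put $\sigma_{\alpha\beta}=\|\theta_\alpha\theta_\beta\|_H$, and let $\theta_\alpha\theta_\beta/\sigma_{\alpha\beta}$ be a column of $\Psi$. Each row of $\Psi$ then has $\lesssim1$ nonzero entries.

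Put $c_{\alpha\beta xy}=\Pr(\xi_\alpha=x,\ \xi_\beta=y)^{1/2}$. Let $\nabla$ have the rows
$$f\mapsto\sigma_{\alpha\beta}\,c_{\alpha\beta xy}\,(f(x)-f(y)).$$
Let row $(\alpha,\beta)$ of $J$ have the entries $c_{\alpha\beta xy}$ in the positions $(\alpha,\beta,x,y)$, and zeros elsewhere. The rows of $J$ are orthonormal, and (11) says that $\Psi J\nabla=I$.

Since $\tau_{j+1}\le\tau_j$, the product $\theta_\alpha\theta_\beta$ has Lipschitz constant $\lesssim1$ for $\tau_j$. So $\sigma_{\alpha\beta}^2\lesssim\sum_{x\in B_\alpha\cap B_\beta}\mu_j(x)$, and
$$\|\nabla f\|^2\lesssim\sum_{j,\alpha,\beta}\ \sum_{x\in B_\alpha\cap B_\beta}\mu_j(x)\,\mathbb E\big[(f(x)-f(\xi_\alpha))^2+(f(x)-f(\xi_\beta))^2\big].$$
This is $\lesssim\|f\|_H^2$ by (10), the bound on overlaps, and $\mu_j\le\mu_{j-1}$. ∎

We can now prove the main theorem.

**Theorem 3.4.** *Let $A$ be dominant, let $H$ be given by (5), and let $0<\varepsilon<1$. There is a matrix $P$ such that*
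$$\operatorname{nnz}(P)\lesssim n\varepsilon^{-6},\qquad\|I-PA\|_H\lesssim1,\qquad\|(I-PA)^2\|_H\le\varepsilon .$$

*Proof.* We fix $\delta\in(0,1)$ at the end. None of the implied constants depends on it.

*Step 1: the matrix $Q$.* Apply Lemma 3.3 to $H$. By Lemmas 2.1 and 3.1,
$$A^{-1}=\Psi X\Psi^T,\qquad X=J(\nabla\Phi)\,\Gamma\,(\nabla\Phi')^TJ^T,\qquad\|X\|_+\lesssim1 .\tag{12}$$
The matrix $\Psi$ has $\lesssim n$ columns, since none of them is zero. Lemma 1.6 with $\pi_\alpha=1$, together with (6), gives
$$\|\nabla_H\Psi\|_+\lesssim1,\qquad\|\nabla_HD^{-1/2}\|_+\lesssim1 .\tag{13}$$
Take $X_1,X_2$ from Lemma 1.5, and put
$$\hat Y=[\,\Psi X_1\ \ \ \Psi\,],\qquad\hat Z=[\,\Psi\ \ \ \Psi X_2^T\,],\qquad Q=\hat Y\hat Z^T=\Psi(X_1+X_2)\Psi^T .$$
Each row of $\hat Y$ and of $\hat Z$ has $\lesssim\delta^{-2}$ nonzero entries. Since $I-QA=\Psi(X-X_1-X_2)\Psi^TA$, Lemma 2.1 and (13) give
$$\|I-QA\|_H\lesssim\delta.\tag{14}$$

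*Step 2: the matrices $Y$ and $Z$.* Let $t=\lceil\delta^{-2}\rceil$ and $h=\lfloor n/(4t)\rfloor$. Among the pairs of corresponding columns of $\hat Y$ and $\hat Z$, choose the $h$ pairs with the most nonzero entries. Let them form the $n\times h$ matrices $Y$ and $Z$. Every other pair has $\lesssim n\delta^{-2}/(h+1)\lesssim\delta^{-4}$ nonzero entries. Summing the outer products of these other pairs gives
$$\operatorname{nnz}(Q-YZ^T)\lesssim\delta^{-4}\operatorname{nnz}(\hat Y)\lesssim n\delta^{-6}.\tag{15}$$
If $h=0$, then (14) and (15) show that $P=Q$ satisfies (18) below. So assume that $h\ge1$.

*Step 3: the matrix $W$.* By (13), $\|\nabla_HY\|_+\lesssim1$ and $\|\nabla_HZ\|_+\lesssim1$. Since $A=\nabla_H^T\Xi\nabla_H$, each of
$$N=Z^TAY,\quad B_0=D^{-1/2}AD^{-1/2}-I,\quad B_1=Z^TAD^{-1/2},\quad B_2=Y^TA^TD^{-1/2}$$
has $\|\cdot\|_+\lesssim1$. Consider the symmetric nonnegative matrix
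$$E=|B_0|+|B_0|^T+|B_1|^T|B_1|+|B_2|^T|B_2| .$$
We have $\|E\|\lesssim1$. The diagonal of $B_0$ is zero, and $B_1,B_2$ have $h$ rows, so $\operatorname{tr}E\lesssim h\le n\delta^2$. Hence at least $n/2$ indices satisfy $E_{ii}\lesssim\delta^2$.

Apply Lemma 1.3 to the off-diagonal part of $E$ on these indices. Since $n/(2t)\ge2h$, we obtain a set $R$ of exactly $2h$ indices with $\|E_{RR}\|\lesssim\delta^2$. Let $W$ consist of the columns of $D^{-1/2}$ indexed by $R$. Then
$$\|W^TAW-I\|\lesssim\delta^2,\qquad\|Z^TAW\|\lesssim\delta,\qquad\|W^TAY\|\lesssim\delta .\tag{16}$$

*Step 4: the matrices $T_1$ and $T_2$.* Apply Lemma 1.5 to $N$ to obtain $N_1,N_2$. Put
$$T_1=\begin{bmatrix}I\\N_2\end{bmatrix},\qquad T_2=\begin{bmatrix}N_1^T\\I\end{bmatrix},\qquad\tilde Y=Y+WT_1,\qquad\tilde Z=Z-WT_2 .$$
Both $T_i$ have norm $\lesssim1$ and have $\lesssim\delta^{-2}$ nonzero entries in each column. Also $T_2^TT_1=N_1+N_2$. Thus
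$$\tilde Z^TA\tilde Y=(N-N_1-N_2)+Z^TAWT_1-T_2^TW^TAY-T_2^T(W^TAW-I)T_1,$$
and (16) gives
$$\|\tilde Z^TA\tilde Y\|\lesssim\delta.\tag{17}$$

*Step 5: the preconditioner.* Define $P=Q-\tilde Y\tilde Z^T$, as in (3). Expanding,
$$P=(Q-YZ^T)+Y(WT_2)^T-(WT_1)Z^T+(WT_1)(WT_2)^T .$$
Each column of $WT_i$ has $\lesssim\delta^{-2}$ nonzero entries. So each of the last three terms has $\lesssim n\delta^{-4}$ nonzero entries, while the first is bounded by (15).

Next, $I-PA=(I-QA)+K$ with $K=\tilde Y\tilde Z^TA$. By (13), both $\|H^{1/2}\tilde Y\|$ and $\|H^{1/2}\tilde Z\|$ are $\lesssim1$. Lemma 2.1 then gives $\|K\|_H\lesssim1$. Since $K^2=\tilde Y(\tilde Z^TA\tilde Y)\tilde Z^TA$, estimate (17) gives $\|K^2\|_H\lesssim\delta$. Together with (14), these bounds yield
$$\operatorname{nnz}(P)\lesssim n\delta^{-6},\qquad\|I-PA\|_H\lesssim1,\qquad\|(I-PA)^2\|_H\lesssim\delta .\tag{18}$$
Finally, take $\delta=\varepsilon/(C\log_2^cn)$ with large absolute constants $C,c$. ∎

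**Corollary 3.5.** *Let $B$ be any nonsingular M-matrix, and let $0<\varepsilon<1$. Put $D_r=\operatorname{diag}(B^{-1}\mathbf 1)$ and $D_l=\operatorname{diag}(B^{-T}\mathbf 1)$, and let $H$ be the matrix (5) for $A=D_lBD_r$. There is a matrix $P$ with $\operatorname{nnz}(P)\lesssim n\varepsilon^{-6}$ such that, for every $b$ and $x_0$, the errors $e_k=x_k-B^{-1}b$ of*
$$x_k=x_{k-1}+P(b-Bx_{k-1})$$
*satisfy*
$$\|e_{k+1}\|_*\lesssim\|e_k\|_*,\qquad \|e_{k+2}\|_*\le\varepsilon\|e_k\|_*,$$
*where $\|e\|_*=\|D_r^{-1}e\|_H$. In particular, $\rho(I-PB)\le\sqrt\varepsilon$. If $B$ is symmetric, the same assertion holds with the energy norm $\|\cdot\|_B$.*

*Proof.* The matrix $A$ is dominant. Take $P_0$ from Theorem 3.4 and set $P=D_rP_0D_l$. Then $I-PB=D_r(I-P_0A)D_r^{-1}$. If $B$ is symmetric, then $D_l=D_r$, and (6) gives $\|e\|_B\le\|e\|_*\le\sqrt\ell\,\|e\|_B$. In that case, apply the theorem with $\varepsilon/\sqrt\ell$. ∎

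The norm bound is the substance of this result, because a small spectral radius alone is often easy to obtain. If the pair formed by $I-B$ and the first row of $B$ is observable, pole assignment [24] gives a first-column preconditioner for which $I-PB$ is nilpotent. Its index of nilpotency is $n$, however, and pole assignment says nothing about the first $n-1$ errors.

The norm bound also gives a quantitative result for tensors, with no dependence on the order $m$.

**Theorem 3.6.** *There is $\Lambda\lesssim1$, depending only on $n$, with the following property. Let $\mathscr A$ be a strong $\mathcal M$-tensor, let $b>0$, and let $0<q<1$. Let $x_*$ be the positive solution of (1), and put*
$$y^*=x_*^{[m-1]},\qquad\kappa=\max_i\frac{a_{i\dots i}\,y^*_i}{b_i},\qquad r=\frac{q^3}{\Lambda(n\kappa)^{3/2}},\qquad\|y\|_{\rm rel}=\max_i\frac{|y_i|}{y_i^*}.$$
*There is a matrix $P$, depending on $\mathscr A$, $b$ and $q$, with $\operatorname{nnz}(P)\le\Lambda nq^{-12}$, for which the following holds. Suppose that $|b'-b|\le rb$, $x_0>0$ and $\|x_0^{[m-1]}-y^*\|_{\rm rel}\le r$. Then method (2) with right-hand side $b'$ has positive iterates, and*
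$$\|x_k^{[m-1]}-x'^{[m-1]}\|_{\rm rel}\le\Lambda\sqrt{n\kappa}\;q^{k-1}\,\|x_0^{[m-1]}-x'^{[m-1]}\|_{\rm rel},$$
*where $x'$ is the positive solution for $b'$.*

*Proof.* Use the variables $z_i=x_i^{m-1}/y_i^*$, and divide equation $i$ by $a_{i\dots i}y_i^*$. The left side of (1) becomes
$$f_i(z)=z_i-\sum c_{ii_2\dots i_m}(z_{i_2}\cdots z_{i_m})^{1/(m-1)},\qquad c_{ii_2\dots i_m}\ge0 .$$
Write $f'(\mathbf 1)=I-B$, with $B\ge0$. By homogeneity, $(I-B)\mathbf 1=f(\mathbf 1)\ge\mathbf 1/\kappa$. Hence $\omega=(I-B)^{-T}\mathbf 1$ satisfies $\omega\ge\mathbf 1$ and $\sum_i\omega_i\le n\kappa$.

Put $D_\omega=\operatorname{diag}(\omega)$. The matrix $A=D_\omega(I-B)$ is dominant, and its column sums equal $1$. By (6), $\frac12I\preceq H\preceq2\ell D_\omega$. Therefore
$$\|e\|_\infty\le\sqrt2\,\|e\|_H\lesssim\sqrt{n\kappa}\,\|e\|_\infty .\tag{19}$$
Take $P_0$ from Theorem 3.4 with $\varepsilon=q^2/4$. Put $G=I-P_0A$ and
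$$P=\operatorname{diag}(y^*)\,P_0\,D_\omega\operatorname{diag}(a_{i\dots i}y_i^*)^{-1}.$$
If $z'$ corresponds to $x'$, method (2) becomes
$$z_k=z_{k-1}-P_0D_\omega\big(f(z_{k-1})-f(z')\big).$$
At an index where $z'$ is largest, $f_i(z')\ge z_i'f_i(\mathbf 1)$. The reverse inequality holds where $z'$ is smallest. Hence $\|z'-\mathbf 1\|_\infty\le r$.

Suppose that $z_{k-1}$ and $z'$ lie in the cube $\|z-\mathbf 1\|_\infty\le\eta$, where $\eta\le1/3$. On this cube, each entry of $I-f'(z)$ lies between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$ times the corresponding entry of $B$. So the error $e_k=z_k-z'$ satisfies
$$e_k=Ge_{k-1}-P_0D_\omega\zeta,\qquad\|\zeta\|_\infty\le3\eta\|e_{k-1}\|_\infty .$$
Since $P_0=(I-G)A^{-1}$, equations (12) and (13) give $\|H^{1/2}P_0H^{1/2}\|\lesssim1$. Consequently,
$$\|P_0D_\omega\zeta\|_H\lesssim\|D_\omega\zeta\|\lesssim\eta\, n\kappa\,\|e_{k-1}\|_H.$$

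The norm $\|e\|_\circ=\|e\|_H+(2/q)\|Ge\|_H$ satisfies
$$\|Ge\|_\circ\le(q/2)\|e\|_\circ,\qquad \|e\|_H\le\|e\|_\circ\lesssim q^{-1}\|e\|_H.$$
So there is $\Lambda_1$, with $1\le\Lambda_1\lesssim1$, such that
$$\|e_k\|_\circ\le(q/2+\Lambda_1\eta n\kappa/q)\,\|e_{k-1}\|_\circ.$$
Take $\eta=q^2/(3\Lambda_1n\kappa)$, which makes this factor at most $q$. By (19), as long as $z_0,\dots,z_{k-1}$ lie in the cube,
$$\|e_k\|_\infty\le\Lambda_2\sqrt{n\kappa}\,q^{k-1}\|e_0\|_\infty,\qquad1\le\Lambda_2\lesssim1 .$$
We have $\|e_0\|_\infty\le2r$. If $\Lambda\ge9\Lambda_1\Lambda_2$, then $\|z_k-\mathbf 1\|_\infty\le r+2r\Lambda_2\sqrt{n\kappa}/q\le\eta$. By induction, all iterates stay in the cube and satisfy the stated estimate. Enlarge $\Lambda$, if necessary, to cover the bound on $\operatorname{nnz}(P)$. ∎

We now compare these results with what restricted preconditioners can achieve. For $0<\delta<1$, let
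$$A_\delta=I-\frac{1-\delta}n\mathbf 1\mathbf 1^T,\qquad A_\delta^{-1}=I+\frac{1-\delta}{n\delta}\mathbf 1\mathbf 1^T .$$

**Theorem 3.7.** *Let $\mathscr A=A_\delta\mathscr I_m$ and $P\ge0$. If $P\mathscr A=E\mathscr I_m-\mathscr F$ is a weak regular splitting with $E$ diagonal, then*
$$\rho(E^{-1}\mathscr F)\ge1-2\delta-4\operatorname{nnz}(P)/n^2 .$$

*Proof.* Replace $P$ by $E^{-1}P$. The iteration tensor is $G\mathscr I_m$ with $G=I-PA_\delta\ge0$, and it has the same eigenvalues as $G$. With $p=P\mathbf 1$,
$$G=I-P+\frac{1-\delta}n\,p\mathbf 1^T,\qquad G\mathbf 1=\mathbf 1-\delta p .$$
Call a row of $P$ light if it has at most $n/2$ nonzero entries. Summing $G_{ij}\ge0$ over the support of a light row gives $p_i\le1+p_i/2$. So $p_i\le2$, and $G_{ij}\le2/n$ for $j\ne i$.

At most $2\operatorname{nnz}(P)/n$ rows are not light. Hence the principal submatrix of $G$ on the light rows has all row sums at least the stated bound, which therefore bounds $\rho(G)$ from below. If no row is light, the bound is negative. ∎

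For example, the preconditioner of [20] with parameters in $[0,1]$ gives spectral radius at least $1-2\delta-12/n$ on this system.

For positive definite $A$, call $P$ *$(\Lambda,t)$-effective* if
$$\|I-PA\|_A\le\Lambda,\qquad\|(I-PA)^t\|_A\le1/2.$$
By Corollary 3.5, every symmetric nonsingular M-matrix has a $(\Lambda,2)$-effective $P$ with $\Lambda\lesssim1$ and $\operatorname{nnz}(P)\lesssim n$. In the next two theorems, $\Lambda\ge1$ and $t\ge1$ may depend on $n$ in any way.

**Theorem 3.8.** *Fix $n,\Lambda,t$. For all sufficiently small $\delta$, every $(\Lambda,t)$-effective $P$ for $A_\delta$ has $\operatorname{nnz}(P)\ge n^2/2$ in each of the following cases:*

*(a) $t=1$;*

*(b) $P$ is symmetric;*

*(c) $PA_\delta$ has unit diagonal.*

*Proof.* Write $A=A_\delta$ and $G=I-PA$. In cases (a) and (b), $\|I-A^{1/2}PA^{1/2}\|\le2^{-1/t}$. So $P'=(P+P^T)/2$ satisfies
$$(1-2^{-1/t})A^{-1}\preceq P'\preceq2A^{-1}.$$
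This gives $P'_{ii}\ge(1-2^{-1/t})/(n\delta)$ and $P'_{ii}+P'_{jj}-2P'_{ij}\le4$. For small $\delta$, every entry of $P'$ is therefore positive, and the claim follows.

In case (c), let the $O$-constants depend on $n,\Lambda,t$. Every vector $u$ satisfies $|u_i-u_j|\le\sqrt2\|u\|_A$. Each column of $G$ has a zero entry and has $A$-norm at most $\Lambda$, so $G=O(1)$. The vector $f=(I-G)\mathbf 1$ has $\|f\|_A\le(1+\Lambda)\sqrt{n\delta}$, and
$$P=I-G+\frac{1-\delta}{n\delta}f\mathbf 1^T .$$
If some $P_{ij}$ vanishes, then $f_i=O(\delta)$, and hence $f=O(\sqrt\delta)$. It follows that $G^t\mathbf 1=\mathbf 1-\sum_{k<t}G^kf=\mathbf 1+O(\sqrt\delta)$. For small $\delta$,
$$\|G^t\mathbf 1\|_A\ge\sqrt\delta\,\|G^t\mathbf 1\|>\tfrac12\|\mathbf 1\|_A,$$
a contradiction. ∎

The third splitting of [25], which is the one used in [20], falls under case (c) once its diagonal scaling is absorbed into $P$. It is the best of the three splittings for the preconditioner of [25]. Yet no sparse preconditioner makes it uniformly effective, whereas method (2) admits one.

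**Theorem 3.9.** *Fix $n=2^L$, $\Lambda$ and $t$. There is a symmetric dominant $A$ for which every $(\Lambda,t)$-effective $P$ has $\operatorname{nnz}(P)\ge\frac18n\log_2n$.*

*Proof.* Let $\Pi_l$ be the orthogonal projection onto the vectors that are constant on consecutive blocks of length $2^l$, and let $\Pi_{L+1}=0$. For small $\delta\le1/2$, put
$$w_l=\delta^{3^l},\qquad A=\sum_{l=0}^Lw_l(I-\Pi_{l+1}).$$
This matrix is symmetric and dominant, commutes with each $\Pi_l$, and has norm at most $1$. For $1\le l\le L$, its eigenvalues are at least $w_{l-1}$ on the kernel of $\Pi_l$ and at most $2w_l$ on its range. If $P$ is effective, then $\hat P=A^{1/2}PA^{1/2}$ satisfies $\|\hat P\|\le1+\Lambda$. Also $\|\hat P^{-1}\|\le2t\Lambda^t$, because $\hat P\sum_{k<t}(I-\hat P)^k=I-(I-\hat P)^t$.

Fix $1\le l\le L$. Call a row or column of $P$ heavy if it has at least $2^{l-1}$ nonzero entries. Suppose that there are fewer than $n/2^l$ heavy rows and columns in total. Then some unit vector $f$ in the range of $\Pi_l$ has $f_i=0$ for every heavy row $i$, and $(P^Tf)_j=0$ for every heavy column $j$.

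Let $f_i\ne0$, and let column $j$ not be heavy. No row in the block of $i$ is heavy. So we can choose $i'$ in that block with $P_{i'j}=0$, and then $j'$ in the block of $j$ with $P_{ij'}=P_{i'j'}=0$. The differences $e_i-e_{i'}$ and $e_j-e_{j'}$ of unit vectors lie in $\ker\Pi_l$. Therefore
$$|P_{ij}|=|(e_i-e_{i'})^TP(e_j-e_{j'})|\le2(1+\Lambda)/w_{l-1}.$$
It follows that
$$\frac{2n(1+\Lambda)}{w_{l-1}}\ge\|P^Tf\|\ge\|\hat P^TA^{-1/2}f\|\ge\frac1{2t\Lambda^t\sqrt{2w_l}} .$$
Since $w_l=w_{l-1}^3$, this is impossible for small $\delta$.

Thus, for each $l$, at least $n/2^l$ rows and columns have at least $2^{l-1}$ nonzero entries. For any $k\ge0$, we have $k\ge\sum_{l\ge1:\,2^{l-1}\le k}2^{l-2}$. Summing over all rows and columns gives $2\operatorname{nnz}(P)\ge nL/4$. ∎

## 4. Examples

Both examples are exact calculations. We report no floating-point experiments.

**Example 4.1.** For $A=A_\delta$, the mechanism of (3) needs only one row and one column. Put
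$$y=\sqrt{\frac{1-\delta}{n\delta}}\;\mathbf 1,\qquad w=\sqrt{\frac{1-\delta}{a_{11}}}\;(1,0,\dots,0)^T,\qquad P=I+yw^T-wy^T+ww^T .$$
Then $A^{-1}=I+yy^T$ and $y^TAy=w^TAw=1-\delta$. Hence
$$I-PA=(y+w)(y-w)^TA,\qquad(y-w)^TA(y+w)=0 .$$
So $\|I-PA\|_A<2$ and $(I-PA)^2=0$. The method solves $A_\delta x=b$ in two steps, for every $n$, $\delta$, $b$ and $x_0$.

This $P$ has $3n-2$ nonzero entries, only one more than the pattern used in [20]. For the same matrix, Theorem 3.7 shows that the convergence factor of the method of [20], with parameters in $[0,1]$, tends to $1$ as $n\to\infty$ and $\delta\to0$.

**Example 4.2.** For $m\ge3$, the dependence on $b$ in Theorem 3.6 cannot be removed, even if $P$ may be dense. Let
$$(\mathscr Ax^{m-1})_i=x_i^{m-1}-x_i^{m-2}x_n\quad(i<n),\qquad(\mathscr Ax^{m-1})_n=x_n^{m-1}.$$
For $0<s<1$, the vector $x=(1,\dots,1,s)^T$ gives a positive right-hand side. In particular, $\mathscr A$ is a strong $\mathcal M$-tensor. The Jacobian $J_s$ with respect to $x^{[m-1]}$ is triangular, and
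$$\det J_s=\Big(1-\frac{m-2}{m-1}\,s\Big)^{n-1}.$$
Suppose that one $P$ gives $\rho(I-PJ_s)\le q<1$ for all $s$. Then $(1-q)^n\le|\det(PJ_s)|\le(1+q)^n$. Letting $s\to0$ and $s\to1$ yields
$$\frac{1+q}{1-q}\ge(m-1)^{1-1/n}.$$
Thus $q$ cannot be arbitrarily small.

## 5. Conclusion

One explicit matrix with nearly linearly many entries gives method (2) any prescribed convergence factor for every nonsingular M-matrix. The same holds locally for strong $\mathcal M$-tensor systems with $b>0$, with a preconditioner that in general must depend on $b$. For uniform energy-norm guarantees with a sparse preconditioner, two steps is the least possible number, and our count of entries is optimal up to a power of $\log n$ at fixed accuracy. Sparse nonnegative preconditioners with weak regular diagonal splittings cannot give a uniform rate.

The construction uses exact Schur complements, and the power of $\log n$ that it produces is large. Whether $O(n\log n)$ entries suffice at fixed accuracy, and whether $P$ can be computed in nearly linear time, are not settled here.
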